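\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf A Short Proof of Double Robustness and Efficiency in
Instrumental Variable Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable makes it possible to evaluate a policy from
confounded trajectories. Xu, Zhu, Shi, Luo and Song constructed an estimator
for this problem and showed that it is doubly robust, asymptotically normal
and semiparametrically efficient. We give a short, self-contained proof of
their theorem. After one cancellation, their estimator is built from a Bellman
residual that is affine in two functions of the state. Two identities for this
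residual yield all three conclusions, and no nuisance function is ever
differentiated. The estimator, the convergence rates and the permitted growth
of the VC indices are unchanged. We also correct one assumption and one
formula in the original statements.
\end{abstract}

\noindent{\it Keywords: Instrumental Variables, Off-Policy Evaluation, Double
Robustness, Semiparametric Efficiency, Bellman Equation.}

\section{Introduction}

Off-policy evaluation (OPE) asks how well a policy would perform, given only
trajectories produced by a different one. When a hidden variable drives both
the logged action and its consequences, the usual estimators are biased. One
remedy is an instrumental variable (IV), which shifts the action and has no
other route to the outcome.

Xu et al.\ (2023) developed this remedy for discounted Markov decision
processes with unmeasured confounders. Their main result, Theorem 3 of the
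arXiv version, states that a certain estimator of the policy value is doubly
robust and efficient. It rests on an identification formula (their Theorem 1)
and an efficient influence function, or EIF (their Theorem 2). Their proof
differentiates an infinite sum over trajectories and treats four score
components in turn, one of which requires the derivative of the IV weights.
Double robustness takes a separate calculation. Asymptotic normality takes a
further decomposition into three remainders, whose analysis is sketched.

We prove the main result together with both supporting theorems. The argument
is simpler in three ways.

\textbf{Firstly}, we observe that the estimated action probabilities cancel
from the residual in the estimator. What remains is
\[
R+\gamma V(S')-V(S)-\{A-\pi(S)\}\Delta(S),
\]
where $V$ is the value function and $\Delta$ is the long-run effect of the
action. The cancellation holds for arbitrary, even wrong, nuisance estimates.
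It leads to an exact product formula for the bias.

\textbf{Secondly}, the two identities that express double robustness also give
the EIF. A single difference quotient replaces the score calculations.

\textbf{Finally}, the stochastic error is controlled by one finite net, with no
chaining. The only probabilistic tools we import are symmetrization, the bound
for a maximum of finitely many Rademacher sums, and the central limit theorem.

Two points in the original statements need correction. The no-interaction
assumption must concern the law of the next state, which is how the original
proof uses it, and not only its mean. Also, one term of the printed EIF must be
replaced by the term that appears in the original estimator and variance
formula. Remarks 1 and 3 give counterexamples to the literal versions.
Assumption 3 makes explicit the bounds that the original argument uses tacitly.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim}
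fixes notation. Section \ref{sec:id} treats identification. Section
\ref{sec:est} proves the two identities and states the main theorem. The three
theorems are proved in full in the Supplementary Material.

\section{Related Works}\label{sec:related}

\subsection{Off-policy Evaluation}
Without confounding, it is standard to add to a value estimate a Bellman
residual weighted by an occupancy ratio. The ratio and its telescoping identity
go back to Liu et al.\ (2018). The doubly robust form, its Lagrangian
interpretation and its efficiency are developed by Tang et al.\ (2020), Uehara
et al.\ (2020) and Kallus and Uehara (2022). Our proof brings the IV estimator
into the same form.

\subsection{Unmeasured Confounding}
The one-step identification argument below is that of Wang and Tchetgen
Tchetgen (2018). Subtracting the treatment effect from an outcome to make it
mean independent of an instrument is the idea behind g-estimation (Robins,
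1994). Fu et al.\ (2022) obtain an IV Bellman equation under a different
no-interaction condition, placed on the action. Chen, Zhang and Cui (2025) use
conditional moment equations for general instruments, give mixed bias formulas,
and extend their method to finite horizons.

\subsection{Mixed Bias and Influence Functions}
Product formulas for the bias are studied by Rotnitzky et al.\ (2021) and, for
linear conditional moment restrictions, by Chernozhukov et al.\ (2022) and
Bennett et al.\ (2023). The principle that an orthogonal moment yields an
influence function is also known; see Chen, Kennedy and Balakrishnan (2026). We
borrow these ideas but invoke none of these theorems. Our contribution is to
show that the estimator of Xu et al., with its four nonlinearly combined
nuisance functions, has exactly this linear structure, and to derive their
theorem from that fact.

\section{Preliminaries}\label{sec:prelim}

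At time $t$ there is a state $S_t$, a hidden confounder $U_t$, a binary
instrument $Z_t$, a binary action $A_t$ and a reward $R_t$. Put
$O_t=(S_t,Z_t,A_t,R_t,S_{t+1})$. We observe $N$ independent copies of
$D=(O_0,\dots,O_{T-1})$, where $S_0\sim\nu$. Let $P$ be the law of $D$ and $\PN$
the empirical law. We write $Pg$ for $\int g\,dP$, with $g$ held fixed if it was
estimated. Limits are taken as $N\to\infty$ with $T$ fixed.

The unindexed tuple $O=(S,Z,A,R,S')$ is $O_t$ at an independent uniform time
$t\in\{0,\dots,T-1\}$, and $\mu$ is the law of $S$. For a stationary process,
$\mu$ is the stationary law $p_\infty$. We do not require stationarity.

The target policy takes action $1$ in state $s$ with probability $\pi(s)$. For
$0\le\gamma<1$, the quantities of interest are
\[
V(s)=\sum_{t\ge0}\gamma^t\,\E^\pi[R_t\mid S_0=s],\qquad \eta=\nu V .
\]
Let $p_z(z|s)$, $p_a(a|z,s)$ and $p_{r,s}(r,s'|a,z,s)$ be the observed
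conditional laws of $Z$, $A$ and $(R,S')$, and put $p^A_z(s)=p_a(1|z,s)$.
Expectations and discounted sums of rewards are assumed to converge absolutely.
This is automatic for bounded rewards.

\section{Identification}\label{sec:id}

Let $R_t(a)$ and $S_{t+1}(a)$ be the potential outcomes when the current action
is set to $a$. The observed outcomes are those with $a=A_t$.

\medskip\noindent\textbf{Assumption 1. (IV Assumptions)}\\
(a) $Z_t$ and $U_t$ are independent given $S_t$.\\
(b) In every state, both values of $Z_t$ are possible and $p^A_1\ne p^A_0$.\\
(c) The potential outcomes do not depend on the value of the instrument, and
each is independent of $(Z_t,A_t)$ given $(S_t,U_t)$.\\
(d) Neither $\E[R_t(1)-R_t(0)\mid S_t,U_t]$ nor the signed measure
\[
\mathbb P(S_{t+1}(1)\in\cdot\mid S_t,U_t)-\mathbb P(S_{t+1}(0)\in\cdot\mid S_t,U_t)
\]
depends on $U_t$.

\medskip\noindent\textbf{Assumption 2. (Markov Assumptions)}\\
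Given the history up to $S_t$, the law of $(U_t,Z_t,A_t)$ depends only on $S_t$.
Given the history up to $A_t$, the law of $S_{t+1}$ and the mean of $R_t$ depend
only on $(S_t,U_t,A_t)$. These mechanisms are the same at all times, and
following $\pi$ changes only the way the action is drawn.

\medskip
Define weights, which may be negative, by
\[
c(1|s)=\frac{\pi(s)-p_0^A(s)}{p_1^A(s)-p_0^A(s)},\qquad c(0|s)=1-c(1|s).
\]
They recover the value of an affine function at $\pi(s)$ from its values at
$p_0^A(s)$ and $p_1^A(s)$, because
\begin{equation}\label{eq:c}
\sum_z c(z|s)=1,\qquad \sum_z c(z|s)\,p_z^A(s)=\pi(s).
\end{equation}
Set
\begin{equation}\label{eq:K}
\begin{aligned}
\bar r(s)&=\sum_z c(z|s)\,\E[R\mid S=s,Z=z],\\
Kf(s)&=\sum_z c(z|s)\,\E[f(S')\mid S=s,Z=z].
\end{aligned}
\end{equation}

\begin{theorem}[Identifiability]\label{thm:id}
Under Assumptions 1--2, $\bar r$ is the mean reward and $K$ is the Markov
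transition operator under $\pi$. Consequently $V=\bar r+\gamma KV$, and
\[
V(s_0)=\sum_{t\ge0}\gamma^tK^t\bar r(s_0)
=\sum_{t\ge0}\gamma^t\sum_{\tau_t}r_t\prod_{j=0}^t
p_{r,s}(r_j,s_{j+1}|a_j,z_j,s_j)\,p_a(a_j|z_j,s_j)\,c(z_j|s_j).
\]
Here $\tau_t=(z_j,a_j,r_j,s_{j+1})_{j=0}^t$, and the sum over $\tau_t$ is an
iterated sum or integral.
\end{theorem}

\noindent\textbf{Remark 1.} Assumption 1(g) of Xu et al.\ states our condition
(d) only for the mean of $S_{t+1}$, while Step 2 of their identification proof
applies it to probabilities. The two versions agree for binary states. In
general the version for means is too weak. Take $S_0=0$, $R_t=S_t^2$ and
$A_t=Z_tU_t$, where the $Z_t,U_t$ are independent fair bits. With independent
fair signs $\xi_t$, compare the models
\[
S_{t+1}(a)=a\,\xi_t\qquad\text{and}\qquad S_{t+1}(a)=a\,U_t\,\xi_t .
\]
In both, $\E[S_{t+1}(a)\mid S_t,U_t]=0$ and all the other assumptions hold. They
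produce the same data, since $A_tU_t=A_t$. Yet the policy $\pi\equiv1$ has value
$\gamma/(1-\gamma)$ in the first and half that value in the second.

\section{Estimation}\label{sec:est}

From now on Assumptions 1--2 are in force, rewards are bounded, and for some
$\kappa>0$,
\begin{equation}\label{eq:pos}
p_z(z|s)\ge\kappa,\qquad |p_1^A(s)-p_0^A(s)|\ge\kappa\qquad\text{for all }z,s.
\end{equation}

\subsection{The Doubly Robust Estimator}

Let $Q(s,z,a)=\E[R+\gamma V(S')\mid S=s,Z=z,A=a]$. Let $\omega$ be the density,
assumed to exist, of $(1-\gamma)\sum_t\gamma^t\nu K^t$ with respect to $\mu$. The
nuisance tuple $\theta=(p_a,Q,p_z,\omega)$ determines $c$ and the functions
\begin{equation}\label{eq:plug}
\begin{aligned}
m_z(s)&=\sum_a p_a(a|z,s)Q(s,z,a), & V(s)&=\sum_z c(z|s)m_z(s),\\
\Delta(s)&=\frac{m_1(s)-m_0(s)}{p_1^A(s)-p_0^A(s)}, &
w(s,z)&=\frac{\omega(s)\,c(z|s)}{(1-\gamma)\,p_z(z|s)} .
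\end{aligned}
\end{equation}
The formula for $V$ is the Bellman equation $V=\bar r+\gamma KV$. Put
\begin{align}
\phi(O)&=w(S,Z)\big\{R+\gamma V(S')-m_Z(S)-(A-p_Z^A(S))\Delta(S)\big\},
\label{eq:phi}\\
\psi(D)&=V(S_0)+\frac1T\sum_{t=0}^{T-1}\phi(O_t).\label{eq:psi}
\end{align}
A tilde marks the result of applying these formulas to a candidate tuple
$\tilde\theta$, and a hat the result for an estimate $\hat\theta$. The estimator
of Xu et al.\ is
\[
\hat\eta_{\rm DR}=\PN\hat\psi .
\]
The same data may be used to compute $\hat\theta$.

\medskip\noindent\textbf{Assumption 3. (Bounded VC Type Classes)}\\
The estimate $\hat\theta$ lies in a deterministic class of candidates, which may
depend on $N$. In each candidate, $\tilde p_a,\tilde p_z$ are conditional
probabilities satisfying \eqref{eq:pos}, and $|\tilde Q|,|\tilde\omega|\le B$.
Regard $\tilde\theta$ as a vector-valued function of $s$ by listing its values
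at each $(z,a)$. Each coordinate class can be covered by $(C_0/\epsilon)^v$
balls of radius $\epsilon$ in $L_2(\lambda)$, for every $0<\epsilon\le1$ and
every finitely supported probability measure $\lambda$. Here $B,C_0$ are fixed,
and $1\le v=O(N^k)$ for some $0\le k<1/2$. As usual, suprema over these classes
are taken to be measurable.

\subsection{Two Identities}

For bounded functions $f(s)$, $d(s)$ and $h(s,z)$, define
\begin{align*}
e_{f,d}(O)&=R+\gamma f(S')-f(S)-\{A-\pi(S)\}d(S),\\
L(f,d,h)&=f(S_0)+\frac1T\sum_{t=0}^{T-1}h(S_t,Z_t)\,e_{f,d}(O_t).
\end{align*}
Thus $PL(f,d,h)=\nu f+\E[h\,e_{f,d}]$.

\begin{proposition}\label{prop}
We have $\psi=L(V,\Delta,w)$, and $\tilde\psi=L(\tilde V,\tilde\Delta,\tilde w)$
for every candidate. Moreover $\E[e_{V,\Delta}\mid S,Z]=0$, so that
\begin{equation}\label{eq:I}
PL(V,\Delta,h)=\eta\qquad\text{for all bounded }h.
\end{equation}
If $\omega$ is bounded, then also
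\begin{equation}\label{eq:II}
PL(f,d,w)=\eta\qquad\text{for all bounded }f,d.
\end{equation}
\end{proposition}

\begin{proof}
Fix $s$. The line through $(p_0^A,m_0)$ and $(p_1^A,m_1)$ has slope $\Delta$ and,
by \eqref{eq:c}, height $V$ at $\pi$. Hence
\[
m_z=V+(p_z^A-\pi)\Delta .
\]
On substituting this into \eqref{eq:phi}, $p_Z^A$ cancels and the expression in
braces becomes $e_{V,\Delta}$. Only the formulas \eqref{eq:c} and
\eqref{eq:plug} were used, so the same holds for every candidate. At the true
tuple, the expression in braces has conditional mean zero, since $m_Z(S)$ and
$p_Z^A(S)$ are the means of $R+\gamma V(S')$ and $A$ given $(S,Z)$. This proves
\eqref{eq:I}.

By \eqref{eq:c} and \eqref{eq:K},
$\sum_z c(z|s)\E[e_{f,d}\mid S=s,Z=z]=(\bar r+\gamma Kf-f)(s)$, whatever $d$ is.
The definition of $w$ and a telescoping sum now give
\[
\E[w\,e_{f,d}]=\sum_{t\ge0}\gamma^t\,\nu K^t(\bar r+\gamma Kf-f)=\eta-\nu f,
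\]
which is \eqref{eq:II}.
\end{proof}

\noindent\textbf{Remark 2.} Suppose $\omega$ is bounded. Using \eqref{eq:II} and
then $\E[e_{V,\Delta}\mid S,Z]=0$, we obtain the exact bias of any candidate:
\begin{equation}\label{eq:bias}
P\tilde\psi-\eta=\E\big[(\tilde w-w)\,e_{\tilde V,\tilde\Delta}\big]
=\E\big[(\tilde w-w)(e_{\tilde V,\tilde\Delta}-e_{V,\Delta})\big].
\end{equation}
An error in $p_a$ enters both factors and needs no separate analysis.

\subsection{Efficiency and Double Robustness}

As in Xu et al., efficiency refers to the nonparametric Markov model for the
observed data. Its parameters are $\nu$ and a kernel $q(\cdot|s)$, which gives
the law of $(Z_t,A_t,R_t,S_{t+1})$ given $S_t=s$ and the observed past. Near the
truth, the value is defined by the formula in Theorem \ref{thm:id}.

A \emph{regular submodel} is a path $(\nu_\epsilon,q_\epsilon)$ through the truth
with uniformly bounded rewards and two further properties. The law $P_\epsilon$
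of $D$ is differentiable in quadratic mean at $\epsilon=0$, with score $G$, and
$q_\epsilon(\cdot|s)\to q(\cdot|s)$ in total variation, uniformly in $s$. The
efficiency bound is the supremum over such paths of the Cram\'er--Rao bounds
$\dot\eta^2/PG^2$, where $\dot\eta$ is the derivative of the value at $0$ and
$0/0=0$.

\begin{theorem}[Efficient Influence Function]\label{thm:eif}
In this model, suppose $\omega$ is bounded. Then $\dot\eta=P[(\psi-\eta)G]$ along
every regular submodel, and $\psi-\eta$ is itself the score of a regular
submodel. Thus $\psi-\eta$ is the EIF and the efficiency bound is $\Var(\psi)$.
\end{theorem}

\noindent\textbf{Remark 3.} The display in Theorem 2 of Xu et al.\ has
$(1-\gamma)^{-1}\omega(S_t)\bar r(S_t)$ in place of $V(S_0)$. The two have the
same mean but cannot be exchanged in an influence function. If $R\equiv1$, then
$V$ is constant, $\phi=0$ and the efficiency bound is zero. The printed
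expression is then $(\omega(S_t)-1)/(1-\gamma)$, which need not vanish. Their
estimator and their Theorem 3 use $V(S_0)$ and are unaffected.

\medskip
To measure errors, let $\lambda_D$ put mass $1/2$ on $S_0$ and mass $1/(2T)$ on
each of $S_1,\dots,S_T$, and set $\|g\|^2=\E\int|g|^2\,d\lambda_D$. Under
stationarity this is the $L_2(p_\infty)$ norm used by Xu et al. A nuisance
function is \emph{correctly specified} if it obeys the bounds of Assumption 3
and its estimate converges to it in this norm, in probability. The other
estimates need not converge.

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions 1--3 hold, and let $p_a$ be correctly specified. Consider the
conditions
\begin{itemize}
\item[$\mathcal M_1$:] $Q$ is correctly specified;
\item[$\mathcal M_2$:] $p_z$ and $\omega$ are correctly specified.
\end{itemize}
(a) Under either $\mathcal M_1$ or $\mathcal M_2$, $\hat\eta_{\rm DR}\to\eta$ in
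probability.

\noindent(b) If both hold and $\|\hat\theta-\theta\|=o_p(N^{-1/4})$, then
$\sqrt N(\hat\eta_{\rm DR}-\eta)\stackrel{d}{\to}\mathcal N(0,\sigma_T^2)$, where
\[
\sigma_T^2=\Var\{V(S_0)\}+\frac1{T^2}\sum_{t=0}^{T-1}\Var\{\phi(O_t)\}.
\]
This variance equals $\Var(\psi)$, the efficiency bound of Theorem
\ref{thm:eif}.
\end{theorem}

\section{Future Work}

We have derived the guarantees of the IV estimator from the identities
\eqref{eq:I} and \eqref{eq:II}. They suggest estimating $(V,\Delta)$ directly
from the linear restriction $\E[e_{V,\Delta}\mid S,Z]=0$, with no model for $Q$
or $p_a$. It would be useful to know when this improves on the plug-in
construction. We have not treated the separate extension of Xu et al.\ to
partially observable processes.

\begin{thebibliography}{99}\small
\bibitem{} Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and
Uehara, M. (2023). Source condition double robust inference on functionals of
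inverse problems. arXiv:2307.13793.
\bibitem{} Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased
learning of causal effects with general instrumental variables.
arXiv:2510.20404.
\bibitem{} Chen, Y., Kennedy, E. H. and Balakrishnan, S. (2026). On the
equivalence between Neyman orthogonality and pathwise differentiability.
arXiv:2603.15817.
\bibitem{} Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian
approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.
\bibitem{} Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K. and
Robins, J. M. (2022). Locally robust semiparametric estimation.
\emph{Econometrica} 90.
\bibitem{} Fu, Z., Qi, Z., Wang, Z., Yang, Z., Xu, Y. and Kosorok, M. R. (2022).
Offline reinforcement learning with instrumental variables in confounded Markov
decision processes. arXiv:2209.08666.
\bibitem{} Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of
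horizon in off-policy evaluation with double reinforcement learning.
\emph{Oper. Res.} 70.
\bibitem{} Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of
horizon: infinite-horizon off-policy estimation. \emph{NeurIPS}.
\bibitem{} Massart, P. (2000). Some applications of concentration inequalities
to statistics. \emph{Ann. Fac. Sci. Toulouse Math.} 9.
\bibitem{} Robins, J. M. (1994). Correcting for non-compliance in randomized
trials using structural nested mean models. \emph{Comm. Statist. Theory
Methods} 23.
\bibitem{} Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization
of parameters with a mixed bias property. \emph{Biometrika} 108.
\bibitem{} Tang, Z., Feng, Y., Li, L., Zhou, D. and Liu, Q. (2020). Doubly
robust bias reduction in infinite horizon off-policy estimation. \emph{ICLR}.
\bibitem{} Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and
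Q-function learning for off-policy evaluation. \emph{ICML}.
\bibitem{} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak
Convergence and Empirical Processes}. Springer.
\bibitem{} van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal
inequality under uniform entropy. \emph{Electron. J. Stat.} 5.
\bibitem{} Xu, Y., Zhu, J., Shi, C., Luo, S. and Song, R. (2023). An
instrumental variable approach to confounded off-policy evaluation.
\emph{ICML}, PMLR 202, 38848--38880. Numbering follows arXiv:2212.14468.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proof of Theorem \ref{thm:id}}

Let $W$ be $R$ or $f(S')$. By Assumption 1(c)--(d), there is a function $d_W$ of
the state such that
\[
\E[W\mid S,U,Z,A]=\E[W(0)\mid S,U]+A\,d_W(S).
\]
Put $b_W(S)=\E[W(0)\mid S]$. Averaging, with Assumption 1(a) for the first
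equality, gives
\[
\E[W\mid S,Z=z]=b_W(S)+p_z^A(S)\,d_W(S),\qquad
\E^\pi[W\mid S]=b_W(S)+\pi(S)\,d_W(S).
\]
So \eqref{eq:c} yields $\E^\pi[W\mid S]=\sum_zc(z|S)\E[W\mid S,Z=z]$, which
identifies $\bar r$ and $K$. By Assumption 2,
$\E^\pi[R_t\mid S_0]=K^t\bar r(S_0)$. This gives the first series and the Bellman
equation. In the sum over $\tau_t$, the last transition contributes
$\bar r(s_t)$ and each earlier transition applies $K$ once. Hence the two series
agree term by term. \qed

\section{Proof of Theorem \ref{thm:eif}}

\noindent\textbf{Step 1.} Continuity.

Take a regular submodel, and give a subscript $\epsilon$ to quantities computed
from it. By \eqref{eq:K} and \eqref{eq:pos}, $\bar r_\epsilon\to\bar r$ uniformly
and $K_\epsilon\to K$ in operator norm on bounded functions. The operator
$K_\epsilon$ need not be positive. However, $K$ has norm one by Theorem
\ref{thm:id}, so $\gamma\|K_\epsilon\|_{\rm op}\le(1+\gamma)/2$ for small
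$\epsilon$. Therefore $V_\epsilon=\sum_t\gamma^tK_\epsilon^t\bar r_\epsilon$ is
well defined, solves its Bellman equation, and tends uniformly to $V$. By
\eqref{eq:pos} again, $\Delta_\epsilon\to\Delta$ uniformly.

\medskip\noindent\textbf{Step 2.} The derivative.

Let $L_\epsilon=L(V_\epsilon,\Delta_\epsilon,w)$, with the weight kept at its
true value. Then $L_\epsilon\to\psi$ uniformly. The proof of \eqref{eq:I} used
only the definitions and the Bellman equation, so it applies under $P_\epsilon$
and gives $P_\epsilon L_\epsilon=\eta_\epsilon$. Identity \eqref{eq:II} gives
$PL_\epsilon=\eta$. Hence
\[
\frac{\eta_\epsilon-\eta}{\epsilon}=\frac{P_\epsilon-P}{\epsilon}\,L_\epsilon
\;\longrightarrow\;P[\psi G]=P[(\psi-\eta)G].
\]
To justify the limit, write $p_\epsilon,p$ for the densities. Differentiability
in quadratic mean and Cauchy--Schwarz show that
$(p_\epsilon-p)/\epsilon=\epsilon^{-1}(\sqrt{p_\epsilon}-\sqrt p)
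(\sqrt{p_\epsilon}+\sqrt p)$ tends to $Gp$ in $L_1$.

\medskip\noindent\textbf{Step 3.} The bound is attained.

By Step 2 and Cauchy--Schwarz, every Cram\'er--Rao bound is at most $\Var(\psi)$.
Consider
\[
d\nu_\epsilon=\{1+\epsilon(V-\eta)\}\,d\nu,\qquad
dq_\epsilon=(1+\epsilon\phi/T)\,dq .
\]
These are probability laws for small $\epsilon$, because $V$ and $\phi$ are
bounded, $\nu V=\eta$ and $\E[\phi\mid S]=0$. The likelihood ratio of a
trajectory is $1+\epsilon(\psi-\eta)+O(\epsilon^2)$, uniformly. So this submodel
is regular, its score is $\psi-\eta$, and its Cram\'er--Rao bound is
$\Var(\psi)$. \qed

\section{Proof of Theorem \ref{thm:main}}

We use a standard type of maximal inequality and include its proof. Bounding
the empirical second moment in terms of itself is a known device (van der Vaart
and Wellner, 2011; Chernozhukov et al., 2014). Since $k<1/2$ leaves room for a
logarithm, a single net suffices.

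\begin{lemma}\label{lem}
Let $\mathcal G$ be a class of functions with $|g|\le1$ and $Pg^2\le\sigma^2$.
Suppose that, for every sample, $\mathcal G$ contains a $1/N$-net in $L_1(\PN)$
of size at most $e^H$, where $H\ge1$. With $b=\sqrt{H/N}$,
\[
\E\sup_{g\in\mathcal G}|(\PN-P)g|\le4\sigma b+22b^2 .
\]
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent fair signs. Symmetrization (van der Vaart and
Wellner, 1996, Lemma 2.3.1) bounds the left side by
$2\E\sup_g|N^{-1}\sum_i\xi_ig(D_i)|$. For $M$ fixed vectors $a_j\in\mathbb R^N$,
we have $\E\max_j|\langle\xi,a_j\rangle|\le\sqrt{2\log(2M)}\max_j|a_j|_2$
(Massart, 2000). Apply this to the net, conditionally on the sample. With
$x^2=\E\sup_g\PN g^2$, Jensen's inequality and $1/N\le b^2$ give
\[
\E\sup_g|(\PN-P)g|\le4bx+2b^2 .
\]
The squares of the net form a $2/N$-net of $\{g^2\}$, and $g^4\le g^2$. The same
argument for $\{g^2\}$ therefore gives $x^2\le\sigma^2+4bx+4b^2$. Thus
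$x\le\sigma+5b$, and the claim follows.
\end{proof}

Formulas \eqref{eq:plug}--\eqref{eq:psi} use only sums and products of bounded
quantities and division by quantities bounded away from zero. So, at each state,
$(\tilde V,\tilde\Delta)$ is a bounded Lipschitz function of
$(\tilde p_a,\tilde Q)$, and $\tilde w$ is a bounded Lipschitz function of
$(\tilde p_a,\tilde p_z,\tilde\omega)$. For any two tuples obeying the bounds of
Assumption 3, it follows that
\begin{equation}\label{eq:lip}
|\tilde\psi|\le C,\qquad
|\tilde\psi(D)-\tilde\psi'(D)|\le C\int|\tilde\theta-\tilde\theta'|\,d\lambda_D ,
\end{equation}
with $C$ independent of $N$.

Cover each coordinate class in $L_2(N^{-1}\sum_i\lambda_{D_i})$, with radius a
small multiple of $1/N$. By \eqref{eq:lip}, the class $\{\tilde\psi\}$, scaled by
a constant, then has the nets required by Lemma \ref{lem}, with
\begin{equation}\label{eq:b}
H=O(v\log N),\qquad b^2=O(N^{k-1}\log N)=o(N^{-1/2}).
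\end{equation}
The same holds after subtracting a fixed bounded function. It also holds for any
subclass, since moving the centers into the subclass at most doubles the radius.
Finally, $g(S_0)$, $g(S)$ and $g(S')$ each have second moment at most $2\|g\|^2$.

\subsection{Consistency}

Lemma \ref{lem} with $\sigma=1$ gives $(\PN-P)\hat\psi=o_p(1)$. Under
$\mathcal M_1$, identity \eqref{eq:I} gives
\[
P\hat\psi-\eta=P\{L(\hat V,\hat\Delta,\hat w)-L(V,\Delta,\hat w)\}
=O(\|\hat V-V\|+\|\hat\Delta-\Delta\|)=o_p(1).
\]
Under $\mathcal M_2$, the first equality in \eqref{eq:bias} gives
$P\hat\psi-\eta=O(\|\hat w-w\|)=o_p(1)$. This proves (a).

\subsection{Asymptotic Normality}

Write
\[
\hat\eta_{\rm DR}-\eta=(\PN-P)\psi+(\PN-P)(\hat\psi-\psi)+(P\hat\psi-\eta).
\]
By \eqref{eq:bias} and Cauchy--Schwarz, the last term is
$O(\|\hat\theta-\theta\|^2)=o_p(N^{-1/2})$.

With probability tending to one, $\hat\psi-\psi$ belongs to the class
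$\{\tilde\psi-\psi:\|\tilde\theta-\theta\|\le N^{-1/4}\}$. By \eqref{eq:lip} and
Jensen's inequality, Lemma \ref{lem} applies to this class, after scaling, with
$\sigma=O(N^{-1/4})$. In view of \eqref{eq:b}, the middle term is also
$o_p(N^{-1/2})$.

The central limit theorem for the first term now gives the limit
$\mathcal N(0,\Var(\psi))$. By Proposition \ref{prop} and Assumption 2,
$\phi(O_t)$ has mean zero given the history up to $S_t$. The summands in
\eqref{eq:psi} are therefore uncorrelated, and $\Var(\psi)=\sigma_T^2$. This
proves (b). \qed

\medskip\noindent\textbf{Remark 4.} It is enough to measure the error of
$\hat Q$ after averaging over $(Z,A)$ given the state. This weaker norm matters
when some actions have probability zero. The proof is the same, because $Q$
enters only through $m_z$, we have $p_z\ge\kappa$, and
\[
|\tilde m_z(s)-m_z(s)|\le2B\,|\tilde p_z^A(s)-p_z^A(s)|
+\sum_ap_a(a|z,s)\,|\tilde Q-Q|(s,z,a).
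\]

\end{document}
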